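# On the Asymptotic Optimality of the Proportional Allocation Mechanism for Small Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the proportional allocation mechanism on $m$ divisible resources when agents are *small*: none of them has any use for more than a $1/k$ fraction of a resource, where $k\ge 3$. Valuations are independent and are otherwise arbitrary monotone functions. We prove that the Price of Anarchy (PoA) over exact Bayesian Nash equilibria is at most $1+\varepsilon$ as soon as $k$ is of order $\varepsilon^{-2}\log(m/\varepsilon)$. Without smallness, the PoA is known to be $\Omega(\sqrt m)$ even for concave valuations.

We also determine the PoA when $k\to\infty$ and $k=m^{o(1)}$. It is $m^{(1+o(1))/k}$ for $k\ll\ln m$, tends to an explicit constant for $k\sim c\ln m$, and is $1+(1+o(1))\sqrt{2\ln m/k}$ for $k\gg \ln m$. In all three regimes the same lower bounds hold for every one-round mechanism with bids of $2^{m^{o(1)}}$ bits, whatever strategies the agents use. The main step is a concentration inequality for equilibrium prices. Independence is necessary: over coarse correlated equilibria the PoA is at least $m/2$ for every $k$.

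## 1 Introduction

Sharing a network among users who need several links at once is a basic problem of resource allocation. Kelly [14] proposed to solve it with a market. In its link-by-link form, every agent pays a bid for each resource, the total bid on a resource is its price, and the resource is split in the ratio of the bids. This is the *proportional allocation mechanism*. It asks for one number per resource, treats the resources separately, and needs no knowledge of the agents.

Johari and Tsitsiklis [13] proved that, for concave valuations, its pure equilibria have Price of Anarchy (PoA) at most $4/3$. Christodoulou, Sgouritsa and Tang [4] examined what remains of this guarantee under incomplete information. For subadditive valuations they obtained a Bayesian PoA of $2$, along with a matching lower bound for approximate equilibria of all simple mechanisms. For concave valuations, they showed that the Bayesian PoA is at least $\sqrt m/2$, where $m$ is the number of resources. In their example one agent needs all the resources, and her opponent raises the price of a random one.

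This leaves the mechanism without a constant guarantee for complementary resources, such as the links of a route. However, the example has two large agents, while the mechanism was intended for many small users. Is it efficient under incomplete information when users are small? How small must they be, compared with the size of the network? Could another simple mechanism do better?

We answer these questions for arbitrary monotone valuations that are drawn independently. Call a valuation *$k$-small* if it does not benefit from more than a $1/k$ fraction of any resource. This holds, for instance, when a user's access line is $k$ times slower than the shared links. Let $\rho(x)\ge1$ be the solution of
$$\ln\rho-1+1/\rho=x .$$
Our main result (Theorem 9) is that, for every integer $k\ge3$, the Bayesian PoA for $k$-small valuations is at most
$$\frac{k}{k-2}\;\rho\!\left(\frac{\ln\left(20k^3m\ln(em)\right)}{k-2}\right).$$
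The bound does not depend on the number of agents or on the range of their values. It requires neither concavity nor continuity, and no noise in supply or demand. With a million resources and $k=10^4$, it is below $1.11$.

Next, we prove two lower bounds. The first is an equilibrium of the proportional allocation mechanism with concave valuations (Theorem 4). Together with the upper bound, it determines the PoA when $k\to\infty$ and $k=m^{o(1)}$:

| Size of the market | Bayesian PoA |
|---|---|
| $k/\ln m\to0$ | $m^{(1+o(1))/k}$ |
| $k/\ln m\to c\in(0,\infty)$ | $\rho(1/c)+o(1)$ |
| $k/\ln m\to\infty$ | $1+(1+o(1))\sqrt{2\ln m/k}$ |

The second uses independent, non-concave, $k$-small valuations (Theorem 13). It shows that no one-round mechanism with bids of $2^{m^{o(1)}}$ bits improves any entry of the table, even if the mechanism knows the prior and dictates the strategies. In this sense proportional allocation is an optimal simple mechanism for small agents, including the constant $\sqrt2$ in its rate of convergence.

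The difficulty in the upper bound is that smallness limits what agents want, and not what they bid. A price is a sum of bids, so a single agent can raise it without limit. An agent with a rare, high valuation may overbid to insure herself against a high price, and her bid gives others a reason to do the same. We show that this feedback dies out. A bid above $t$ is useful only when the others bid more than $(k-1)t$ in total. In equilibrium, therefore, the tails of the bids are controlled by the tail of their sum. Independence gives control in the opposite direction, and the two together force concentration (Theorem 8).

The argument uses exact best responses and independent bids. It cannot be replaced by a smoothness argument, since coarse correlated equilibria can lose a factor $m/2$ for every $k$ (Proposition 5). Finally, we transfer the upper bound to indivisible items with many copies and to the polyhedral environment with small peak rates.

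**Related Work.** Syrgkanis and Tardos [22] bounded the Bayesian PoA of proportional allocation for lattice submodular valuations, and Caragiannis and Voudouris [3] proved a bound of $2$ for one resource and concave valuations. Caragiannis, Fotakis and Skoulakis [2] recently gave single-resource variants whose pure equilibria are nearly efficient. Nguyen and Tardos [15] studied pure equilibria in the polyhedral environment. Approximate efficiency of pure equilibria in large market games goes back to Postlewaite and Schmeidler [17]. Under complete information, pure equilibria involve no uncertainty about prices.

Swinkels [20, 21] established asymptotic efficiency for large auctions of a single good, and Hartline, Shah and vonAllmen [10] treat approximate equilibria of large first-price auctions. The closest results to ours concern several goods. Feldman, Immorlica, Lucier, Roughgarden and Syrgkanis [9] proved that simultaneous uniform price auctions become efficient for general valuations with bounded demand. They fix the number of goods, bound the values from above and below, and let each agent be absent with constant probability. Cole and Tao [5] obtained a similar result for the Walrasian mechanism with gross substitutes and random supply, with an error polynomial in $m$. Both papers use smoothness, so their guarantees tolerate correlated play, which ours does not. On the other hand, our guarantee needs no noise, holds at logarithmic supply, and comes with a matching lower bound. Outside large markets, item bidding has constant PoA for subadditive agents [8], but can lose a polynomial factor when there are complements [11].

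Logarithmic supply is a familiar threshold for packing algorithms and for truthful mechanisms with demand queries [1, 18]. Roughgarden [19] derived lower bounds for approximate equilibria of simple mechanisms from communication complexity. Dobzinski, Nisan and Oren [6] proved lower bounds for one-round protocols with correlated valuations. To compare with Theorem 9 we need a bound that covers exact equilibria and independent valuations. We prove one directly, using a multi-copy version of the random partitions of Nisan [16].

## 2 Preliminaries

We have $n$ agents and $m\ge2$ divisible resources, each in unit supply. The valuation $v_i:[0,1]^m\to\mathbb R_+$ of agent $i$ is non-decreasing in every coordinate and satisfies $v_i(\mathbf 0)=0$. Valuations, strategies and allocation rules are assumed measurable. Throughout, $k\ge3$ is an integer and $K=k+1$.

**Definition 1.** A valuation $v$ is *$k$-small* if $v(\mathbf x)=v\big((\min\{x_j,1/k\})_j\big)$ for all $\mathbf x\in[0,1]^m$.

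*Remark 2.* This is the divisible form of the bounded demand assumption in [5, 9]. An operator can also impose it, by discarding the part of any share that exceeds $1/k$. Our upper bound then holds for all monotone valuations, relative to the best allocation that respects this cap.

The valuations $v_i\sim D_i$ are independent, and the distributions $D_i$ may differ. In the proportional allocation mechanism, agent $i$ bids $b_{ij}\ge0$ on each resource $j$. The *price* of resource $j$ is $P_j=\sum_ib_{ij}$. Agent $i$ receives the shares $x_{ij}=b_{ij}/P_j$ and has utility $u_i=v_i(x_i)-\sum_jb_{ij}$. A resource of price zero is divided in some fixed way.

We also consider the mechanism *with grid $\Delta>0$*, in which the admissible bids are the non-negative integer multiples of $\Delta$. We write $\Delta=0$ for real bids, which are the default.

**Nash Equilibrium.** A strategy maps an agent's valuation to a distribution over bid vectors, and different agents randomize independently. A strategy profile is a *Bayesian Nash equilibrium* if no agent, with any valuation, can increase her expected utility by changing her bids. Mixed Nash equilibria are the special case of deterministic valuations. For deterministic valuations, a *coarse correlated equilibrium* is a joint distribution of bids under which no agent gains by switching to a fixed bid vector.

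Bidding zero is always possible, so expected utilities in equilibrium are non-negative.

**Price of Anarchy (PoA).** The expected social welfare of a strategy profile is $\mathrm{SW}=\mathbb E[\sum_iv_i(x_i)]$. Let $\mathrm{OPT}$ be the supremum of $\mathbb E[\sum_iv_i(o_i(\mathbf v))]$ over all feasible allocation rules $\mathbf o$. We assume $0<\mathrm{OPT}<\infty$. In particular, equilibrium bids have finite means. The Bayesian PoA for given $m$ and $k$ is the supremum of $\mathrm{OPT}/\mathrm{SW}$ over all numbers of agents, all independent distributions of $k$-small valuations, and all Bayesian Nash equilibria.

**Simple Mechanisms.** As in [19], we measure simplicity by the size of the bid space. For an integer $C\ge1$, a *$C$-bit mechanism* lets all agents simultaneously submit one of at most $2^C$ bids each. The allocation and the payments are arbitrary, possibly randomized, functions of the bids. They may depend on the distributions $D_i$.

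**The Function $\rho$.** The function $h(z)=\ln z-1+1/z$ increases from $0$ to $\infty$ on $[1,\infty)$, and $\rho$ is its inverse. From $\ln z-1\le h(z)\le\ln z$ and the Taylor expansion at $1$,
$$e^x\le\rho(x)\le e^{1+x},\qquad\qquad \rho(x)=1+\sqrt{2x}+O(x)\quad\text{as }x\to0. \tag{1}$$
The function describes how often a resource is overloaded by random demands. Both Bayesian lower bounds use the following estimate.

**Lemma 3.** Let $L>0$, $\lambda=\rho\big(L/(k+2)\big)$ and $q=\lfloor\lambda K\rfloor$. Let $\pi=\Pr[\mathrm{Bin}(K^2,1/q)>k]$. Then
$$q\ge\lambda k\qquad\text{and}\qquad \pi\ge\frac{q\,e^{-L}}{14k^2}.$$
In particular, $q\le14k^2e^L$.

*Proof.* First, $q\ge\lambda K-1\ge\lambda k$. Put $z=q/K\in[1,\lambda]$. We have
$$\binom{K^2}{K}\ge\frac{K^{2K}}{2\,K!},\qquad K!\le e\sqrt K\,(K/e)^K,\qquad \Big(1-\frac1q\Big)^{K^2-K}\ge e^{-\frac{K^2-K}{q-1}}\ge e^{-K/z},$$
where the last step uses $q\ge K$. The probability of exactly $K$ successes therefore gives
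$$\pi\ge\frac{(e/z)^Ke^{-K/z}}{2e\sqrt K}=\frac{e^{-Kh(z)}}{2e\sqrt K}\ge\frac{e^{-Kh(\lambda)}}{2e\sqrt K}.$$
By (1), $q\le Ke^{1+h(\lambda)}$. Since $(K+1)h(\lambda)=L$, we get $\pi/q\ge e^{-L}/(2e^2K^{3/2})$. Finally, $2e^2K^{3/2}\le14k^2$ for $k\ge3$. ∎

## 3 Concave Valuations

We begin with the inefficiency that remains when agents are small. In the instance below, agents with private routes create a few congested links at random places. A user of the whole network must then pay as if every link were congested.

**Theorem 4.** Let $m>28k^5$ and $L^-=\ln\frac{m}{28k^5}$. For concave $k$-small valuations, the Bayesian PoA of the proportional allocation mechanism is at least
$$\frac{k-1}{k+1}\;\rho\!\left(\frac{L^-}{k+2}\right).$$

*Proof.* Take $\lambda,q,\pi$ from Lemma 3 with $L=L^-$. Then $q\le m$, so $d=\lfloor m/q\rfloor\ge m/(2q)$ and $d\pi\ge k^3$. Form $d$ *stages* of $q$ resources each, and call these resources *links*. Nobody values the remaining resources.

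There are $K^2+1$ *route agents*. Each draws a route $S$ by choosing one link from every stage, uniformly and independently. Her valuation is $w\cdot\min\{1/k,\min_{j\in S}x_j\}$. There are also $k$ *network agents*, with valuation $W\cdot\min\{1/k,\min_jx_j\}$, where $j$ ranges over all links. These valuations are concave and $k$-small. We choose $w$ and $W$ so that the following is an equilibrium: every route agent bids $1$ on each link of her route, and all other bids are $0$.

Let $g(y,z)=\min\{1/k,\,y/(y+z)\}$ for $z\ge1$, and let $g(y,0)=1/k$. This function is concave in $y$ and non-increasing in $z$. It bounds the useful share obtained by bidding $y$ against a total of $z$, with equality if $y>0$.

Fix a route agent and her route $S$. The numbers $z_j$ of other route agents on the links $j\in S$ are independent $\mathrm{Bin}(K^2,1/q)$ variables. Let $Z=\max_{j\in S}z_j$. The distribution of $Z$ does not depend on $S$, and
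$$\delta:=\Pr[Z\le k]=(1-\pi)^d\le e^{-k^3}.$$
Her utility from bids $(y_j)_j$ is at most $w\,\mathbb E[\min_{j\in S}g(y_j,z_j)]-\sum_{j\in S}y_j$, with equality at the proposed bids. This expression is concave and symmetric in the $y_j$. It therefore suffices to consider equal bids $y$, for which it equals $w\,\mathbb E[g(y,Z)]-dy$. At $y=1$, the function $g(\cdot,z)$ has supergradient $z/(z+1)^2$ if $z\ge k$, and $0$ otherwise. So $y=1$ is optimal if we define $w$ by
$$w\;\mathbb E\!\left[\mathbf 1_{Z\ge k}\,\frac{Z}{(Z+1)^2}\right]=d .$$
Since $Z\le K^2$ and $\delta\le1/2$, we have $w\le8K^2d$. Her expected value is thus at most
$$w\,\mathbb E\!\left[\frac{\mathbf 1_{Z\ge k}}{Z+1}\right]+\frac{w\delta}{k}\le\frac Kk\,d\,(1+8K\delta).$$

For a network agent, the corresponding bound on the utility is concave. It is also invariant under permuting the stages and permuting the links within a stage. So again it suffices to consider the same bid $y$ on all $qd$ links. Some link carries $Z+1$ route agents, so her utility is at most $y\big(W\,\mathbb E[1/(Z+1)]-qd\big)$. Bidding zero is therefore optimal for
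$$W=\frac{qd}{\mathbb E[1/(Z+1)]}\ge\frac{qd}{\frac1{k+2}+\delta}\ge\frac{qd\,(k+2)}{1+8K\delta}.$$

Dividing all links equally among the network agents gives welfare $W$. In the equilibrium, only route agents have positive value. Using $K^2+1\le K(k+2)$, $q\ge\lambda k$ and $16K\delta\le1/k^2$, we obtain
$$\frac{\mathrm{OPT}}{\mathrm{SW}}\ge\frac{qk}{K^2(1+8K\delta)^2}\ge\lambda\,\frac{k^2}{K^2}\Big(1-\frac1{k^2}\Big)=\frac{k-1}{k+1}\,\lambda .\qquad∎$$

When bids may be correlated, the loss is linear in $m$ however small the agents are.

**Proposition 5.** For every $k\ge3$, the coarse correlated PoA of the proportional allocation mechanism for concave $k$-small valuations is at least $m/2$.

*Proof.* We may assume $m\ge3$. Take two groups of $k$ agents, with valuations $c\cdot\min\{1/k,\min_jx_j\}$. Let $c=2k$ in the first group and $c=km$ in the second. A resource $J$ is drawn uniformly. Everyone in the first group bids $1$ on $J$ and $1/m$ on each other resource. The second group bids zero.

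All utilities are non-negative. A fixed bid vector $\mathbf y$ gives an agent of the first group expected value at most $2k\,\mathbb E[y_J]/(k-1)$. It gives an agent of the second group at most $km\,\mathbb E[y_J]/k$. Both amounts are at most the payment $\sum_jy_j=m\,\mathbb E[y_J]$, so no deviation is profitable. The welfare is $2k$, whereas serving the second group yields $km$. ∎

## 4 General Valuations

In this section, valuations are independent and $k$-small, with no further restriction. We first prove that equilibrium prices rarely exceed a deterministic level, and we deduce the PoA bound. We then show that no simple mechanism is asymptotically better.

### 4.1 Concentration of prices

The first lemma expresses that a high bid is only worth paying for as insurance against a much higher price. We write $y^+=\max\{y,0\}$.

**Lemma 6.** Consider a Bayesian Nash equilibrium with grid $\Delta\ge0$. For every resource $j$ and every $t>0$ with $t\ge\Delta$,
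$$\sum_i\mathbb E[(b_{ij}-t)^+]\le\Big(1+\frac{\mathbb E[P_j]}t\Big)\cdot\mathrm{OPT}\cdot\Pr\big[P_j+(k-1)\Delta>(k-1)t\big].$$

*Proof.* Let $V_i=v_i(\mathbf 1)$, and let $\chi_i$ be the indicator of $b_{ij}>t$. Let $t'$ be the largest admissible bid that is at most $t$. Then $t'>0$ and $t'\ge t-\Delta$.

Suppose that agent $i$ follows her strategy, except that she lowers $b_{ij}$ to $t'$ whenever $\chi_i=1$. She saves at least $(b_{ij}-t)^+$. If the others bid at most $(k-1)t'$ in total on $j$, she keeps a share of at least $1/k$, and her value does not change. Otherwise she loses at most $V_i$. The deviation is not profitable, and $(V_i,\chi_i)$ is independent of the others' bids. Hence
$$\mathbb E[(b_{ij}-t)^+]\le\mathbb E[V_i\chi_i]\,\Pr[P_j-b_{ij}>(k-1)t']\le\mathbb E[V_i\chi_i]\,\Pr[P_j+(k-1)\Delta>(k-1)t].$$

It remains to bound $\sum_i\mathbb E[V_i\chi_i]$. Let $N_i=\sum_{l\ne i}\chi_l$, so that $\mathbb E[N_i]\le\mathbb E[P_j]/t$. The largest $V_i$ is at least the average of the $V_i$ with $\chi_i=1$. By independence and Jensen's inequality,
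$$\mathrm{OPT}\ge\mathbb E\big[\max_iV_i\big]\ge\sum_i\mathbb E\Big[\frac{V_i\chi_i}{1+N_i}\Big]\ge\frac{\sum_i\mathbb E[V_i\chi_i]}{1+\mathbb E[P_j]/t}.\qquad∎$$

The factor $\mathrm{OPT}$ in Lemma 6 is at least $m$ times the average expected price, so a single application says little. The next lemma uses the inequality at all levels $t$ together. It yields a Chernoff-type bound without assuming that the summands are bounded.

**Lemma 7.** Let $X_1,\dots,X_N$ be independent non-negative random variables with finite means, and let $P$ be their sum. Let $L,M,T>0$ and $\lambda=\rho\big(L/(k-2)\big)$. Suppose that
$$T\ge\lambda\,\mathbb E[P],\qquad T\ge M(L+k)\,e^{1-L},$$
and that for all $t\ge T/(k-2)$,
$$\sum_i\mathbb E[(X_i-t)^+]\le M\,\Pr[P>(k-1)t]. \tag{2}$$
Then $\Pr[P>T]\le e^{1-L}$.

*Proof.* Put $s=\ln\lambda$ and $a=(k-2)(1-1/\lambda)$. By the definition of $\lambda$,
$$(k-2)s=L+a<L+k .$$
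The statement is unchanged if the $X_i$, $M$ and $T$ are multiplied by a common constant. We may therefore assume $T=(k-2)s$. Then (2) holds for all $t\ge s$, and
$$\frac{\lambda-1}{s}\,\mathbb E[P]\le a,\qquad\qquad M<e^{L-1}. \tag{3}$$

We first integrate (2). Let $\varphi$ be a polynomial with non-negative coefficients and $\varphi(0)=0$, and let $\tau\ge s$. For every $x\ge0$,
$$\varphi(x)\le\frac{\varphi(\tau)}\tau\,x+\varphi'(\tau)(x-\tau)^++\int_\tau^\infty\varphi''(t)(x-t)^+\,dt .$$
This follows from convexity if $x\le\tau$, and from Taylor's formula if $x>\tau$. Write $Y=P/(k-1)$. Substituting $x=X_i$, taking expectations, summing over $i$ and applying (2), we get
$$\begin{aligned}\sum_i\mathbb E[\varphi(X_i)]&\le\frac{\varphi(\tau)}\tau\,\mathbb E[P]+M\Big(\varphi'(\tau)\Pr[Y>\tau]+\int_\tau^\infty\varphi''(t)\Pr[Y>t]\,dt\Big)\\&=\frac{\varphi(\tau)}\tau\,\mathbb E[P]+M\,\mathbb E\big[\varphi'(Y)\mathbf 1_{Y>\tau}\big].\end{aligned}\tag{4}$$
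Take $\varphi(x)=x^{p+1}$. If $P$ has a finite $p$-th moment, then (4) shows that every $X_i$, and hence $P$, has a finite $(p+1)$-th moment. So all moments are finite.

We do not yet know that exponential moments exist, so we work with $f(x)=(1+x/\nu)^\nu$ for a large integer $\nu$. For $x,y\ge0$,
$$f'(x)\le f(x)\le e^x\qquad\text{and}\qquad f(x+y)\le f(x)f(y).$$
Moreover, $f(x)/f((k-1)x)$ decreases in $x$. Let $c_\nu$ be the value of this ratio at $x=s$. As $\nu\to\infty$, we have $c_\nu\to e^{-(k-2)s}=e^{-L-a}$. By (3), for all large $\nu$,
$$Mc_\nu<e^{-1-a}. \tag{5}$$

Fix such a $\nu$, and define
$$\psi(\theta)=\sum_i\mathbb E[f(\theta X_i)-1],\qquad\theta\in[0,1].$$
This is a polynomial in $\theta$ with $\psi(0)=0$. By independence,
$$\mathbb E[f(\theta P)]\le\prod_i\mathbb E[f(\theta X_i)]\le e^{\psi(\theta)}. \tag{6}$$
For $\theta\in(0,1]$, apply (4) with $\varphi(x)=f(\theta x)-1$ and $\tau=s/\theta$. Since $f(s)\le\lambda$, the first term is at most $a$, by (3). On the event $\theta Y>s$ we have $\varphi'(Y)\le f(\theta Y)\le c_\nu f(\theta P)$. Together with (6), this gives
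$$\psi(\theta)\le a+Mc_\nu\,e^{\psi(\theta)} .$$
By (5), the value $\psi(\theta)=a+1$ violates this inequality. Since $\psi$ is continuous and starts at $0$, it stays below $a+1$ on all of $[0,1]$.

Markov's inequality and (6) at $\theta=1$ now give $\Pr[P>T]\le e^{a+1}/f(T)$. As $\nu\to\infty$, the right side tends to $e^{a+1-T}=e^{1-L}$. ∎

From now on, let
$$L^+=\ln\big(20k^3m\ln(em)\big).$$

**Theorem 8.** Consider a Bayesian Nash equilibrium of the proportional allocation mechanism with grid $\Delta\ge0$ and independent $k$-small valuations. Let $\lambda=\rho\big(L^+/(k-2)\big)$ and
$$T_j=\lambda\big(\mathbb E[P_j]+(k-1)\Delta\big)+\frac{\mathrm{OPT}}{2km}.$$
Then $\Pr[P_j>T_j]\le\frac1{2km}$ for every resource $j$.

*Proof.* Write $\ell=\ln(em)\ge1$. Since $\ln\ell\le\ell-1$ and $3\ln k\le1.2k$,
$$L^++k\le1+2\ell+3\ln k+k\le3.2\,k\ell .$$
Therefore
$$(k-1)(L^++k)\,e^{1-L^+}\le\frac{3.2\,e}{20\,km}\le\frac1{2km}. \tag{7}$$

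Apply Lemma 7 to the bids $b_{1j},\dots,b_{nj}$ together with $k-1$ constants equal to $\Delta$. Their sum is $P=P_j+(k-1)\Delta$. Take $L=L^+$, $T=T_j$ and $M=(k-1)\mathrm{OPT}$. The two conditions on $T$ follow from its definition and from (7).

If $t\ge T_j/(k-2)$, then $t\ge\Delta$, so the constants contribute nothing to the left side of (2). Also $1+\mathbb E[P_j]/t\le k-1$. Thus (2) follows from Lemma 6. We conclude that $\Pr[P_j>T_j]\le e^{1-L^+}\le1/(2km)$. ∎

### 4.2 Upper bound

Theorem 8 lets an agent buy any small bundle at roughly the prices $T_j$, with little risk of missing any part of it. The remaining step is standard. Bidding against high quantiles of the prices appears in [7], and sampling the other agents' valuations appears in [12, 22].

**Theorem 9.** For independent $k$-small valuations, the Bayesian PoA of the proportional allocation mechanism is at most
$$\frac k{k-2}\;\rho\!\left(\frac{L^+}{k-2}\right).$$
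With grid $\Delta$, the same bound holds for the ratio $\mathrm{OPT}/\big(\mathrm{SW}+(n+k)m\Delta\big)$.

*Proof.* Fix an equilibrium, and take $\lambda$ and $T_j$ from Theorem 8. Let $U=\sum_i\mathbb E[u_i]\ge0$ and $R=\sum_j\mathbb E[P_j]$, so that $\mathrm{SW}=U+R$. Put $\beta=k/(k-1)$.

Let $\mathbf o$ be any feasible allocation rule. By smallness we may assume $o_{ij}\le1/k$. Consider the following deviation for agent $i$. She samples $\mathbf w_{-i}\sim\mathbf D_{-i}$ and sets $o_i=o_i(v_i,\mathbf w_{-i})$. On each resource $j$, she places the smallest admissible bid that is at least $\beta o_{ij}T_j$.

By Theorem 8, with probability at least $1-1/(2k)$ the other agents bid at most $T_j$ in total on every resource $j$. This event is independent of $(v_i,\mathbf w_{-i})$. When it occurs, her share of each resource $j$ is at least
$$\frac{\beta o_{ij}}{1+\beta o_{ij}}\ge o_{ij},$$
because $1+\beta o_{ij}\le1+\beta/k=\beta$.

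The profile $(v_i,\mathbf w_{-i})$ has the same distribution as $\mathbf v$. Summing the equilibrium conditions and using $\sum_io_{ij}(\mathbf v)\le1$, we get
$$U\ge\Big(1-\frac1{2k}\Big)\,\mathbb E\Big[\sum_iv_i(o_i(\mathbf v))\Big]-\beta\sum_jT_j-nm\Delta .$$
Take the supremum over $\mathbf o$, and substitute $\sum_jT_j=\lambda R+\lambda(k-1)m\Delta+\mathrm{OPT}/(2k)$. Since $1-\frac{1+\beta}{2k}\ge\frac{k-2}{k-1}$,
$$\frac{k-2}{k-1}\,\mathrm{OPT}\le U+\beta\lambda R+(\lambda k+n)m\Delta\le\beta\lambda\big(\mathrm{SW}+(n+k)m\Delta\big).\qquad∎$$

*Remark 10.* Suppose that values lie in $[0,1]$, and let $1/\Delta=\lceil(n+k)m/\varepsilon\rceil$. Any bid above $1$ gives negative utility, so forbidding such bids creates no new equilibria. The resulting mechanism uses $O(m\log(nmk/\varepsilon))$ bits per agent and meets the guarantee of Theorem 9 up to an additive loss of $\varepsilon$ in welfare. When the $D_i$ have finite support, the game is finite and exact equilibria exist.

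### 4.3 Simple mechanisms lower bound

We now construct independent valuations on which every $C$-bit mechanism performs poorly. Throughout this subsection, let
$$L_C=\ln\frac{m}{300\,k^5\ln(mC)},$$
and assume $L_C>0$. Take $\lambda,q,\pi$ from Lemma 3 with $L=L_C$, and set
$$n=kq,\qquad\gamma=(mC)^{-9},\qquad N=n\gamma^{-n}.$$
The assumption implies $\ln(mC)\ge1$. Lemma 3 then gives $q\le m/100$ and $k^2\le n\le m$.

The first lemma provides many allocations that each serve all agents, but cannot be combined with one another. The construction follows [16], with $k$ owners per resource in place of one.

**Lemma 11.** There are non-empty sets $A_i^\sigma\subseteq[m]$, for $i\in[n]$ and $\sigma\in[N]$, with the following properties.

(a) For every $\sigma$, each resource lies in exactly $k$ of the sets $A_1^\sigma,\dots,A_n^\sigma$.

(b) For any $K^2$ pairs $(i,\sigma)$ with distinct agents $i$ and distinct indices $\sigma$, some resource lies in more than $k$ of the corresponding sets $A_i^\sigma$.

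*Proof.* Split the agents into $q$ groups of size $k$. For $j\le q$, put resource $j$ in all the sets of the agents in group $j$. This makes every set non-empty. For each $j>q$ and each $\sigma$, independently choose a uniformly random set of $k$ agents, and put $j$ in $A_i^\sigma$ for these agents $i$. Then (a) holds.

Fix $K^2$ pairs as in (b). Their indices are distinct, so the number of their sets that contain a given $j>q$ is $\mathrm{Bin}(K^2,1/q)$, independently over $j$. Thus (b) fails for these pairs with probability at most $e^{-\pi(m-q)}$. There are at most $(nN)^{K^2}$ choices of pairs. By Lemma 3,
$$\pi(m-q)\ge\frac{0.99\cdot300}{14}\,k^3q\ln(mC)>21\,k^2n\ln(mC),$$
whereas
$$K^2\ln(nN)=K^2\big(2\ln n+9n\ln(mC)\big)\le20\,k^2n\ln(mC).$$
By the union bound, (b) holds with positive probability. ∎

Fix such sets. Each agent $i$ draws a set $F_i\subseteq[N]$ that contains every index with probability $\gamma$, independently over agents and indices. A bundle $\mathbf x$ *covers* $\sigma$ for agent $i$ if $x_j\ge1/k$ for all $j\in A_i^\sigma$. Let $v_i(\mathbf x)=1$ if $\mathbf x$ covers some index in $F_i$, and $v_i(\mathbf x)=0$ otherwise. These valuations are monotone, $k$-small and independent.

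The sets $F_i$ very likely have a common index. The next lemma shows that one round of short bids cannot exploit it.

**Lemma 12.** For these valuations, every strategy profile of every $C$-bit mechanism has $\mathrm{SW}\le K^2$.

*Proof.* Let $b_i$ be the bid of agent $i$, and let $\alpha_i(\sigma)=\Pr[\sigma\in F_i\mid b_i]$. By independence, this is also the probability of $\sigma\in F_i$ given all the bids and the allocation. Put $\tau=1/(2n^2)$ and
$$H_i=\{\sigma:\alpha_i(\sigma)\ge\tau\}.$$

We first show that the sets $H_i$ are usually disjoint. Markov's inequality gives $\Pr[\sigma\in H_i]\le\gamma/\tau$. The indicators of the events $\sigma\in F_i$ are independent, so their mutual informations with $b_i$ sum to at most the entropy of $b_i$. Writing $\mathrm{KL}$ for the relative entropy of Bernoulli variables, with natural logarithms, we get
$$\sum_\sigma\mathbb E\big[\mathrm{KL}(\alpha_i(\sigma)\,\|\,\gamma)\big]\le C .$$
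Since $\tau\ge e^2\gamma$, every $\alpha\ge\tau$ satisfies $\mathrm{KL}(\alpha\|\gamma)\ge\alpha\ln(\alpha/\gamma)-\alpha\ge\tau$. Hence $\mathbb E|H_i|\le C/\tau$.

For $i\ne l$, the sets $H_i$ and $H_l$ are independent, so they intersect with probability at most $C\gamma/\tau^2$. The event that some two of the sets intersect therefore contributes at most
$$n\cdot\frac{n^2}2\cdot\frac{C\gamma}{\tau^2}=2n^7C\gamma\le\frac12$$
to the expected welfare.

Now condition on the bids and the allocation, and suppose that the $H_i$ are pairwise disjoint. Let $G_i$ be the set of indices covered by the bundle of agent $i$. Call her *favored* if $G_i\cap H_i\ne\emptyset$ or $|G_i|\ge n$.

We can choose distinct indices $\sigma_i\in G_i$ for all favored agents. First choose from $G_i\cap H_i$ wherever this set is non-empty, and then choose greedily for the rest. At most $k$ agents can hold $1/k$ of the same resource. So by Lemma 11(b), at most $K^2-1$ agents are favored.

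Any other agent has conditional expected value at most $\sum_{\sigma\in G_i}\alpha_i(\sigma)\le n\tau=1/(2n)$. In total, $\mathrm{SW}\le(K^2-1)+\frac12+\frac12$. ∎

**Theorem 13.** Suppose that $L_C>0$. There is an instance with at most $m$ agents and independent, $k$-small, $\{0,1\}$-valued valuations, in which every strategy profile of every $C$-bit mechanism satisfies
$$\frac{\mathrm{OPT}}{\mathrm{SW}}\ge\frac{k-1}{k+1}\;\rho\!\left(\frac{L_C}{k+2}\right).$$

*Proof.* The sets $F_i$ have no common index with probability $(1-\gamma^n)^N\le e^{-n}\le1/k^2$. If they have one, Lemma 11(a) lets us give value $1$ to every agent. Hence $\mathrm{OPT}\ge n(1-1/k^2)\ge\lambda(k^2-1)$. Dividing by the bound $K^2$ of Lemma 12 proves the theorem. ∎

### 4.4 Tight asymptotic bounds

The upper and lower bounds involve the same function $\rho$, which lets us determine the PoA.

**Corollary 14.** Let $m\to\infty$ and $k=k(m)\ge3$. The Bayesian PoA of the proportional allocation mechanism for independent $k$-small valuations, whether arbitrary or concave, behaves as follows.

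(a) If $k\to\infty$ and $k/\ln m\to0$, it is $m^{(1+o(1))/k}$.

(b) If $k/\ln m\to c\in(0,\infty)$, it tends to $\rho(1/c)$.

(c) If $k/\ln m\to\infty$ and $k=m^{o(1)}$, it is $1+(1+o(1))\sqrt{2\ln m/k}$.

(d) It is bounded if and only if $k=\Omega(\ln m)$. It tends to $1$ if and only if $k/\ln m\to\infty$.

For arbitrary independent $k$-small valuations, the lower bounds in (a)–(d) also hold for all strategy profiles of all $C$-bit mechanisms with $C\le2^{m^{o(1)}}$.

*Proof.* If $k=m^{o(1)}$, then $L^-$, $L^+$ and $L_C$ are all $(1+o(1))\ln m$. If also $k\to\infty$, each of the bounds in Theorems 4, 9 and 13 has the form
$$\big(1+O(1/k)\big)\;\rho\!\left((1+o(1))\frac{\ln m}k\right).$$
Parts (a)–(c) follow from (1) and the continuity of $\rho$.

The sufficiency claims in (d) follow from Theorem 9, since $L^+=O(\ln(mk))$. For necessity, pass to a subsequence on which $k/\ln m$ has a finite limit and $k$ either is constant or tends to infinity. If $k$ is constant, the bounds of Theorems 4 and 13 tend to infinity. Otherwise (a) or (b) applies. ∎

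Theorem 9 and (1) also give an absolute constant $c$ such that, for $\varepsilon\in(0,1)$, the PoA is at most $1+\varepsilon$ whenever $k\ge c\,\varepsilon^{-2}\ln(m/\varepsilon)$.

## 5 Indivisible Items

Since Theorem 9 allows discontinuous valuations, it covers combinatorial auctions with several copies of each item, as in [9]. Suppose that item $j$ has $B_j$ copies, and that no agent has use for more than $r_j$ of them. The *rounded* proportional allocation mechanism charges each agent her bids and gives her $\lfloor B_jx_{ij}\rfloor$ copies of item $j$.

**Corollary 15.** Suppose that valuations are monotone and independent, and that $B_j\ge kr_j$ for all $j$. Then the Bayesian PoA of the rounded mechanism is at most $\frac k{k-2}\,\rho\big(L^+/(k-2)\big)$. The lower bound of Theorem 13 already holds with $B_j=k$ and $r_j=1$.

*Proof.* A valuation $\hat v_i$ over copies induces the valuation $v_i(\mathbf x)=\hat v_i\big((\lfloor B_jx_j\rfloor)_j\big)$ over shares. It is $k$-small, because $\lfloor B_j/k\rfloor\ge r_j$. The two games have the same utilities and the same optimal welfare, so Theorem 9 applies.

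The valuations in Theorem 13 depend only on the set of resources of which the agent holds at least $1/k$. They are therefore valuations over single copies of items with supply $k$. ∎

## 6 Polyhedral Environment

Lastly, we consider the setting of Nguyen and Tardos [15]. Agent $i$ receives a single rate $z_i\ge0$, subject to $\sum_ia_{ij}z_i\le1$ for every resource $j$. The coefficients $a_{ij}$ are non-negative, and each agent has a positive one. The mechanism computes the proportional shares $x_{ij}$, charges the bids, and assigns the rate $z_i=\min_{j:a_{ij}>0}x_{ij}/a_{ij}$.

The bounds for this environment in [4, 15] concern pure equilibria. For agents with small peak rates, we obtain a Bayesian bound. It allows any non-decreasing value for the rate, including the threshold valuations of inelastic traffic.

**Corollary 16.** Suppose that the valuations $\hat v_i(z_i)$ are independent and non-decreasing. Suppose also that each is constant on $[\bar z_i,\infty)$, for a peak rate $\bar z_i$ with $a_{ij}\bar z_i\le1/k$ for all $j$. Then the Bayesian PoA in the polyhedral environment is at most $\frac k{k-2}\,\rho\big(L^+/(k-2)\big)$.

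*Proof.* Let $v_i(\mathbf x)=\hat v_i\big(\min_{j:a_{ij}>0}x_j/a_{ij}\big)$. Capping the shares at $1/k$ either leaves the rate unchanged or leaves it at least $\bar z_i$. So $v_i$ is $k$-small. Feasible shares give feasible rates, and any feasible rates arise from the shares $x_{ij}=a_{ij}z_i$. Hence the utilities and the optimal welfare agree with those of the divisible setting, and Theorem 9 applies. ∎

## References

[1] Y. Bartal, R. Gonen and N. Nisan. Incentive compatible multi unit combinatorial auctions. In *TARK*, 2003.

[2] I. Caragiannis, D. Fotakis and S. Skoulakis. A unified framework for uniform-price resource allocation mechanisms. arXiv:2606.06151, 2026.

[3] I. Caragiannis and A. A. Voudouris. Welfare guarantees for proportional allocations. *Theory of Computing Systems*, 59(4):581–599, 2016.

[4] G. Christodoulou, A. Sgouritsa and B. Tang. On the efficiency of the proportional allocation mechanism for divisible resources. *Theory of Computing Systems*, 59(4):600–618, 2016. arXiv:1507.07011.

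[5] R. Cole and Y. Tao. Large market games with near optimal efficiency. In *EC*, 2016. arXiv:1508.07370.

[6] S. Dobzinski, N. Nisan and S. Oren. Economic efficiency requires interaction. In *STOC*, 2014.

[7] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier and V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. In *AAAI*, 2015.

[8] M. Feldman, H. Fu, N. Gravin and B. Lucier. Simultaneous auctions are (almost) efficient. In *STOC*, 2013.

[9] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden and V. Syrgkanis. The price of anarchy in large games. In *STOC*, 2016. arXiv:1503.04755.

[10] J. Hartline, A. Shah and M. vonAllmen. Robust analysis of first-price auctions with large supply. arXiv:2611.10294, 2026.

[11] A. Hassidim, H. Kaplan, Y. Mansour and N. Nisan. Non-price equilibria in markets of discrete goods. In *EC*, 2011.

[12] T. Roughgarden. The price of anarchy in games of incomplete information. In *EC*, 2012.

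[13] R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 29(3):407–435, 2004.

[14] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8:33–37, 1997.

[15] T. Nguyen and É. Tardos. Approximately maximizing efficiency and revenue in polyhedral environments. In *EC*, 2007.

[16] N. Nisan. The communication complexity of approximate set packing and covering. In *ICALP*, 2002.

[17] A. Postlewaite and D. Schmeidler. Approximate efficiency of non-Walrasian Nash equilibria. *Econometrica*, 46(1), 1978.

[18] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.

[19] T. Roughgarden. Barriers to near-optimal equilibria. In *FOCS*, 2014.

[20] J. M. Swinkels. Asymptotic efficiency for discriminatory private value auctions. *Review of Economic Studies*, 66(3), 1999.

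[21] J. M. Swinkels. Efficiency of large private value auctions. *Econometrica*, 69(1), 2001.

[22] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. In *STOC*, 2013.
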